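# Electricity Pooling Markets with Privately Informed Producers: How Soon Can the Competitive Outcome Be Reached?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pool buys electricity in every period from forward-looking producers with discount factor $\delta$. Their strictly convex costs are private and constant in time. Demand is known and elastic, revenue is concave, and there are no transmission constraints. The operator can commit to its rules, but it has no subsidy and cannot charge consumers more than the market price. We ask how soon an incentive compatible process can bring this pool to the competitive outcome.

(R1) With binding bids, a prior-free mechanism reaches that outcome exactly, in finite time, in every Bayes–Nash equilibrium. (R2) One scalar integral inequality characterizes the price-dependent deadlines that can be met for every division of a given total capacity. (R3) For linear demand, any number of producers and any capacities, a deadline $T$ can be met for all costs if and only if $\delta^T\le 1/9$. (R4) For linear demand, small producers and competitive prices below a fixed ceiling, the threshold for $\delta^{-T}-1$ is asymptotic to twice the largest possible Herfindahl index. (R5) If producers may leave the pool, the worst-case distance from the competitive outcome cannot vanish faster than $\delta^t$. For Lipschitz inverse demand, this rate is attained without delaying the deadlines in (R3) and (R4).

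## I. Introduction

### A. Motivation

In a pooling market, an Independent System Operator (ISO) buys energy from producers and sells it to consumers. The ISO aims for the competitive outcome, in which the dispatch maximizes welfare and every producer is paid the market-clearing price.

Rasouli and Teneketzis [1], [2] proposed mechanisms whose non-trivial Nash equilibria give this outcome. They left open how producers who do not know each other's costs are to get there. They asked for a convergent iterative process that each producer, looking at the whole future, is willing to follow at every stage. The obstacle is that a producer can follow any such process as if its cost were higher than it is, and so raise the final price [3].

Three lines of work bear on the question.

The first designs mechanisms whose equilibria are stable under adaptive dynamics [4], [5]. Agents are assumed to follow the dynamics rather than to steer them.

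The second makes truthful behavior optimal in a single period. Vickrey–Groves payments [6], [7], the Loeb–Magat scheme [8] and Ausubel's clock auction [9] are efficient, but in a pool they cost more than the market revenue. Such deficits are unavoidable in general [10]. One can minimize the deficit [11] or accept a distortion [12]. The Bayesian-optimal distortion for one unsubsidized firm is studied in [13], [14].

The third uses time. The process of Vogelsang and Finsinger [15] needs the firm's accounts and can be manipulated [16]. That of Sappington and Sibley [17] needs the accounts and a subsidy. Kalai and Ledyard [18] showed that a patient planner can elicit information early and act on it forever after.

To our knowledge, none of this work determines how much time is needed when the process must pay for itself.

### B. Contributions of the paper

We study the market of [1] when energy is traded while the process runs. Under the assumptions of Section II we prove the following.

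- **(R1)** With binding bids, the competitive dispatch and payments are reached in finite time, which may depend on the competitive price. Truthful bidding is dominant. Individual rationality and budget balance hold in every period, and every Bayes–Nash equilibrium arrives on time (Theorems V.1 and V.3).
- **(R2)** We characterize the deadlines, nondecreasing in the competitive price, that can be met for every division of a given total capacity (Theorem V.2).
- **(R3)** For power-law demand and arbitrary capacities, we find the exact trade-off between the deadline and welfare. For linear demand, $T$ can be met if and only if $\delta^T\le1/9$ (Theorem V.4).
- **(R4)** For competitive prices below a ceiling, we give a lower bound on the deadline. When revenue is smooth and strictly concave, it is asymptotically exact as producers become small (Theorem V.5).
- **(R5)** For Lipschitz inverse demand, the fixed deadlines above can be met even if producers bid again in every period and may leave. Payments then converge at rate $\delta^t$, and no exit-proof process converges faster in the worst case (Theorem V.6).

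These results differ from earlier ones in two ways.

1. *In the class of processes covered.* The lower bounds allow arbitrary messages, randomization, and borrowing by the ISO. The mechanisms that meet them are deterministic and use no prior, no audit and no borrowing.
2. *In the treatment of many producers.* Each producer's private information is a whole function. Lemma V.1 shows that a single producer with constant marginal cost is the worst case for all periods simultaneously.

We use several known tools. The stage auction is a procurement form of Ausubel's clinching auction [9]. The rent bound is that of Baron and Myerson [19]. The idea of an early phase that pays for information is in [17], [18].

The closest quantitative result is that of Bergemann, Heumann and Morris [20] on one-period procurement from one seller. For constant-elasticity demand and one linear-cost producer, the best early surplus in Theorem V.4 is their optimal ratio applied to monopoly profit. Our averaging argument there parallels their power-law prior.

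### C. Organization

Section II gives the model, Section III the objective, and Section IV the centralized problem. Section V specifies the mechanism and states all results. Section VI discusses what remains open. Appendices A and B contain the proofs, and Appendix C has examples.

## II. The Model

The market consists of an ISO, producers $i=1,\dots,N$, and non-strategic consumers. It runs in periods $t=0,1,2,\dots$.

**(A1)** Producer $i$ has a publicly known capacity $x_i>0$. We write $X=\sum_i x_i$ and $\bar x=\max_i x_i$.

**(A2)** Its cost $C_i$ is private and the same in all periods. It can be any continuously differentiable, increasing, strictly convex function on $[0,x_i]$ with $C_i(0)=0$.

**(A3)** The consumers' utility $u(d)=\int_0^dP$ is finite and publicly known. The inverse demand $P$ is continuous on $(0,\infty)$. It decreases strictly from $a=P(0+)\le\infty$ to $0$ on an interval $(0,\bar d)$, where $\bar d\le\infty$, and vanishes afterwards.

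**(A4)** The revenue $R(d)=dP(d)$, with $R(0)=0$, is concave on $[0,\bar d)$.

**(A5)** All parties discount by $\delta\in(0,1)$. Let $w_t=(1-\delta)\delta^t$. If producer $i$ produces $e_i^t$ and is paid $y_i^t$ in period $t$, its utility is
$$\mathbb E\sum_t w_t\,[y_i^t-C_i(e_i^t)].$$

**(A6)** The ISO commits to its rules and has no outside funds. It can collect at most $R(Q_t)$ from consumers in period $t$, where $Q_t=\sum_i e_i^t$.

**(A7)** There are no transmission constraints.

Assumptions (A1)–(A3) and (A7) are essentially those of [1], with any $N\ge1$. Assumption (A4) is standard in oligopoly theory and holds in both examples of [1]. Assumption (A6) says that consumers never pay more than the market price. Money that the ISO does not need can be returned to them as a lump sum.

Let $D=P^{-1}$ on $(0,a)$ and $D=0$ on $[a,\infty]$. For $c>0$ define
$$S(c)=\int_c^\infty D=\max_{d\ge0}\,[u(d)-cd],\qquad M(c)=\arg\max_{d\ge0}\,[R(d)-cd].$$
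The set $M(c)$ of monopoly outputs is a compact interval in $[0,D(c)]$. Its least element $m(c)$ is nonincreasing in $c$ and positive for $c<a$. We write $z_+=\max\{z,0\}$.

## III. Objective and Method of Approach

A *process* is any multi-stage game form, possibly randomized, together with a prescribed strategy for each cost function of each producer. We assume that discounted payments are absolutely summable in expectation. Let $U_i(C)$ be the utility of producer $i$ when the cost profile is $C$ and everyone follows the prescription.

**Definition III.1.** A process is *admissible* if the following hold at every $C$.

- **(IC)** No producer gains by following the strategy prescribed for another cost function.
- **(IR)** $U_i(C)\ge0$ for all $i$.
- **(NS)** No subsidy is needed in present value: $\mathbb E\sum_t w_t[R(Q_t)-\sum_i y_i^t]\ge0$.

It is *exit-proof* if no producer gains by following the strategy of any cost function until some period and then leaving, with zero payoff thereafter.

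Let $e^*$, $p^*$ and $W^*$ denote the competitive dispatch, price and welfare at $C$.

**Definition III.2.** A *target* is a nondecreasing sequence $\bar p_t\in[0,a]$. Put
$$\tau(p)=\min\{t:p<\bar p_t\},\qquad \beta(p)=\delta^{\tau(p)},$$
with $\tau=\infty$ and $\beta=0$ if there is no such $t$. A process *meets* the target if, at every $C$, we have $e^t=e^*$ almost surely for all $t\ge\tau(p^*)$.

The *simple target* $(T,\bar p)$ has $\bar p_t=0$ for $t<T$ and $\bar p_t=\bar p$ for $t\ge T$. *Deadline $T$* means the simple target $(T,a)$, which covers all profiles at which trade is efficient.

Our objective is to find which targets can be met. For necessary conditions we ask only for admissibility and the correct dispatch. For sufficient conditions we build a mechanism that also delivers the competitive payments.

## IV. The Centralized Problem

An ISO that knew the costs would solve
$$W^*=\max_{0\le e_i\le x_i}\ u\Big(\sum_i e_i\Big)-\sum_i C_i(e_i).$$
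The supply function $s_i(c)=\arg\max_{0\le e\le x_i}[ce-C_i(e)]$ is continuous and nondecreasing, with $s_i(0)=0$. It determines the cost through
$$C_i(e)=\int_0^\infty (e-s_i(c))_+\,dc.\tag{1}$$
Write $s=\sum_i s_i$ and $s_{-i}=s-s_i$. The unique solution is given by
$$p^*=\min\{c>0:s(c)\ge D(c)\},\qquad e_i^*=s_i(p^*),\qquad Q^*=s(p^*)=D(p^*).$$
We always have $P(X)\le p^*\le a$, and $Q^*>0$ exactly when $p^*<a$. The *competitive outcome* is the dispatch $e^*$ with payments $p^*e_i^*$. It is the non-trivial equilibrium outcome of [1].

## V. The Mechanism

### A. Specification of the Mechanism

The ISO announces a *schedule*, which is a sequence of nonincreasing functions $q_t:(0,\infty)\to[0,\infty)$ with $q_t\le D$. The schedule *fits* a target if $q_t(p)=D(p)$ for every $p>0$ with $P(X)\le p<\bar p_t$.

**Message space.** A bid is the supply function $\hat s_i$ of a cost $\hat C_i$ satisfying (A2). We write $\hat p$ for the competitive price of the bids.

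**Allocation space.** In each period, producer $i$ receives a pair $(e_i^t,y_i^t)\in[0,x_i]\times\mathbb R$.

**Outcome function.** In period $t$ the bids are cleared against $q_t$:
$$c_t=\inf\{c>0:\hat s(c)\ge q_t(c)\},\qquad e_i^t=\hat s_i(c_t).$$
Define the residual demand, the Vickrey payment and the stage surplus by
$$r_i^t=(q_t-\hat s_{-i})_+,\qquad v_i^t=\int_0^\infty\min\{e_i^t,r_i^t(c)\}\,dc,\qquad Z_t=R(Q_t)-\sum_i v_i^t.$$
The schedule is *solvent* if $\sum_{t\le n}w_tZ_t\ge0$ for every $n$ and every bid profile held fixed over time. The actual payments come in two versions.

*Binding bids.* Each producer bids once. Let $\Pi_t=R(Q_t)-\sum_j\hat C_j(e_j^t)$, and set
$$y_i^t=\begin{cases}\hat C_i(e_i^t)+\lambda_i\Pi_t,& t<\tau(\hat p),\\ \hat p\,e_i^t,& t\ge\tau(\hat p).\end{cases}\tag{2}$$
The share $\lambda_i$ is chosen so that $\sum_t w_ty_i^t=\sum_t w_tv_i^t$. Consumers pay exactly $\sum_i y_i^t$.

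*Repeated bids with free exit.* This version is for a simple target $(T,\bar p)$ and an inverse demand with Lipschitz constant $B$. Producers bid anew in every period and may leave before any period. Let $L_i^t=v_i^t-P(Q_t)e_i^t$. Put $A_i^n=0$ for $n\le T$, and for $n>T$ put
$$b_i^n=\frac{Bx_i^2}{2(\delta^{T-n}-1)},\qquad A_i^n=\delta^n\Big(\min_{T\le t<n}L_i^t-b_i^n\Big)_+.$$
A producer who is still in the pool is paid
$$y_i^t=v_i^t+(A_i^{t+1}-A_i^t)/w_t.\tag{3}$$
Consumers pay $R(Q_t)$, and the ISO keeps the balance in an interest-bearing reserve.

### B. Interpretation of the Mechanism

Each stage can be run as a descending price clock in which producers announce quantities and clinch units [9]. When $q_t=D$, the dispatch is efficient. The Vickrey payment then exceeds the market value of the energy by an uplift $L_i^t$, which is the price of the producer's information.

To raise this money, the ISO first buys along a curve below $D$. With binding bids, it pays all future uplifts in advance, as shares of the pool's early profit. After that the pool is an ordinary uniform-price market.

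If a producer can leave, it might understate its cost, collect the advance and go. Rule (3) releases the advance $A_i^n$ gradually, so that the losses from false bids always cover the gain from leaving.

### C. Properties of the Mechanism

All proofs are in Appendix B. The stage surplus against a single producer with constant marginal cost $c$ is
$$\sigma_t(c)=R(q_t(c))-cq_t(c)-\int_c^\infty q_t .$$

**Lemma V.1 (REDUCTION TO ONE PRODUCER).** *For every bid profile there is one number $c^\circ>0$ such that $Z_t\ge\sigma_t(c^\circ)$ for all $t$. Hence a schedule is solvent if $\sum_{t\le n}w_t\sigma_t(c)\ge0$ for all $c>0$ and all $n$.*

**Theorem V.1 (IMPLEMENTATION).** *Suppose a solvent schedule fits a target. Then the mechanism with binding bids is well defined and has the following properties.*

1. *Truthful bidding is a dominant strategy.*
2. *For all bids and all $t$, $y_i^t\ge\hat C_i(e_i^t)$ and $\sum_i y_i^t\le R(Q_t)$.*
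3. *Take any common prior and any information structure in which each producer knows its own cost. In every Bayes–Nash equilibrium, almost surely, $e_i^t=e_i^*$ and $y_i^t=p^*e_i^*$ for all $i$ and all $t\ge\tau(p^*)$.*

*In particular, truthful bidding gives an admissible process that meets the target.*

**Definition V.1.** A target is *fundable above $c_0$* if some nonincreasing function $q$ on $(c_0,a)$, with $0\le q\le D$, satisfies
$$\int_c^a\big[\beta D+(1-\beta)q\big]\ \le\ (1-\beta(c))\,\big[R(q(c))-cq(c)\big]\qquad\text{for all }c\in(c_0,a).\tag{4}$$

The left side of (4) is the information rent of a producer with marginal cost $c$. The right side is the profit that the pool earns before it becomes competitive.

**Theorem V.2 (ATTAINABLE TARGETS).**

1. *If a target is fundable above $P(X)$, some solvent schedule fits it.*
2. *If an admissible process meets a target, the target is fundable above $P(\bar x)$.*
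3. *Fix $N$ and $X$. A target can be met by an admissible process for every capacity vector with total $X$ if and only if it is fundable above $P(X)$.*

**Theorem V.3 (FINITE TIME).** *In every market satisfying (A1)–(A7), some target with $\tau(p)<\infty$ for all $p\in(0,a)$ is fundable above $P(X)$.*

A process has *efficiency* $\alpha\in[0,1]$ if $\mathbb E\sum_t w_t[u(Q_t)-\sum_iC_i(e_i^t)]\ge\alpha W^*$ at every $C$. Every admissible process satisfies this with $\alpha=0$.

**Theorem V.4 (EXACT DEADLINES).** *Let $N$ and the capacities be arbitrary, and put $\beta=\delta^T$.*

1. *Suppose $P(d)=(a-Bd^\theta)_+$ with $\theta>0$, or $P(d)=Bd^\theta$ with $-1<\theta<0$. Define*
$$f(\kappa)=\frac{(1+\theta)\kappa-\kappa^{1+\theta}}{\theta},\qquad g(\kappa)=\frac{\kappa-(1+\theta)\kappa^{1+\theta}}{\theta}.$$
*An admissible process with deadline $T$ and efficiency $\alpha$ exists if and only if some $\kappa\in[0,1]$ satisfies*
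$$(1-\beta)g(\kappa)\ge\beta,\qquad \beta+(1-\beta)f(\kappa)\ge\alpha.\tag{5}$$
*In that case the schedule $q_t=\kappa D$ for $t<T$ and $q_t=D$ for $t\ge T$ is solvent and attains both. In particular, deadline $T$ can be met if and only if*
$$\delta^{-T}\ge1+(1+\theta)^{1+2/\theta}.$$
2. *For linear demand this condition is $\delta^T\le 1/9$. The best efficiency is then*
$$\tfrac38\Big[1+3\beta+\sqrt{(1-\beta)(1-9\beta)}\Big].$$
3. *The bound $\delta^T\le1/9$ is necessary for every demand with $a<\infty$ and $-\infty<P'(0)<0$.*

The wait in Theorem V.4 is long because the deadline must also cover profiles at which only one producer is worth dispatching. Small capacities and a ceiling on the competitive price exclude these profiles.

Fix $\bar p\in(P(X),a)$ and $\mu\in(0,\infty]$. A process has *markup at most $\mu$* if $Q_t\ge D(p^*+\mu)$ almost surely in every period whenever $p^*<\bar p$. The case $\mu=\infty$ imposes nothing. The largest profit compatible with this markup, at marginal cost $c$, is
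$$\pi_\mu(c)=\max_{d\ge D(c+\mu)}[R(d)-cd]=\sup_{0\le z<\mu}zD(c+z).$$
It is positive and nonincreasing on $(0,a)$, and it is attained at $k(c)=\max\{m(c),D(c+\mu)\}$.

For $p>0$ with $P(X)\le p<\bar p$, define the worst-case uplift
$$\Lambda(p)=\max\Big\{\sum_i\int_p^{\bar p}\big(e_i+D(c)-D(p)\big)_+dc\ :\ 0\le e_i\le x_i,\ \sum_i e_i=D(p)\Big\}.$$
Let $K$ be the supremum of $\Lambda(p)/\pi_\mu(p)$ over these $p$. Finally, put
$$\omega=\sup\{c'-c:\ 0<c\le c'\le\bar p,\ k(c)-k(c')\le\bar x\},\qquad \varepsilon=X\omega/\pi_\mu(\bar p).$$

**Theorem V.5 (SMALL PRODUCERS).** *Limits below are taken as $\bar x\to0$, with $P$, $X$, $\bar p$ and $\mu$ fixed.*

1. *If an admissible process meets $(T,\bar p)$ with markup at most $\mu$, then $\delta^{-T}\ge1+K$.*
2. *Suppose $R$ is strictly concave and continuously differentiable on $(0,\bar d)$. Then $\varepsilon\to0$. If $\varepsilon<1$ and $\delta^{-T}\ge1+K/(1-\varepsilon)$, some solvent schedule fits $(T,\bar p)$ and has markup at most $\mu$ under truthful bidding.*
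3. *For linear demand and $\mu=\infty$, $K=(2+o(1))H$. Here $H$ is the largest Herfindahl index $\sum_i(e_i/Q)^2$ of a feasible dispatch with total $Q=D(\bar p)$.*

The proof of part 1 also shows that trading during the adjustment is essential. If nothing is traded before $T$, then $\pi_\mu$ is replaced by $0$ while $\Lambda>0$, and no $T$ is large enough.

**Theorem V.6 (FREE EXIT).** *Let $P(X)<\bar p\le a$.*

1. *Suppose $P$ is Lipschitz with constant $B$. Suppose a solvent schedule fits $(T,\bar p)$, with $q_t=q_T$ for $t\ge T$ and $q_T=0$ on $[\bar p,\infty)$. Under rule (3), the following hold at every cost profile.*
   - *If the others always bid truthfully, no plan of bids and exit gives a producer more than bidding truthfully forever.*
   - *Under truthful bidding, the reserve is never negative.*
   - *Under truthful bidding, if $p^*<\bar p$, then $e^t=e^*$ for $t\ge T$. For $t>T$,*
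   $$0\le y_i^t-p^*e_i^*\le b_i^t/(1-\delta)=O(\delta^t).$$
2. *There is $\gamma>0$, depending only on the market and $\bar p$, such that every admissible exit-proof process satisfies, for all $n$,*
$$\mathrm{err}_n:=\sup_{C:\,p^*<\bar p}\ \sup_{t\ge n}\ \mathbb E\big[\,|e_1^t-e_1^*|+|y_1^t-p^*e_1^*|\,\big]\ \ge\ \gamma\,\delta^n.$$

The schedules built for Theorems V.4 and V.5 have the form required in part 1. The deviations in part 1 include those that begin after any number of truthful periods. So each producer prefers to follow the rules at every stage that the process reaches.

## VI. Conclusion and Reflections

A self-financing pool can lead privately informed, forward-looking producers to the competitive outcome. The delay is the time needed to earn their information rents. For linear demand and interest rate $r=-\ln\delta$, the threshold for $T$ is $(\ln 9)/r$ when all costs must be covered. It is asymptotically $2H/r$ when producers are small and the competitive price is below a ceiling.

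The results have limits. Costs are constant, the discount factor is common and known, and producers do not collude. Bids are supply functions, which are larger messages than the price–quantity pairs of [1]. With free exit, we prove incentives and solvency along the truthful path only, and we do not claim that the equilibrium is unique.

Two problems remain open. For a fixed capacity vector and a general target, parts 1 and 2 of Theorem V.2 leave a gap unless $P(\bar x)=P(X)$. With transmission constraints, producers can be complements, and the proof of Lemma V.1 no longer applies.

## Appendix A: Three Auxiliary Lemmas

**Lemma A.1 (stage auction).** *Fix a period $t$ and the bids, and drop $t$ from $e_i,r_i,v_i$.*

*(a) We have $c_t\le\hat p$, $Q_t\le D(\hat p)$ and $R(Q_t)\ge c_tQ_t$. Moreover,*
$$q_t(c)\ge Q_t,\quad r_i(c)\ge e_i+q_t(c)-Q_t\qquad(0<c<c_t),\tag{6}$$
$$q_t(c)\le Q_t,\quad r_i(c)\le (e_i+q_t(c)-Q_t)_+\qquad(c>c_t).\tag{7}$$
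*Hence $Q_t$ lies between $\hat s(c)$ and $q_t(c)$ for every $c>0$, and $v_i=c_te_i+\int_{c_t}^\infty r_i$.*

*(b) Let $I_i(c)$ be the closed interval with endpoints $s_i(c)$ and $r_i(c)$, where $s_i$ is the true supply function. Then $v_i-C_i(e_i)=\rho_i^t-\ell_i^t$, where*
$$\rho_i^t=\int_0^\infty\min\{s_i,r_i\},\qquad \ell_i^t=\int_0^\infty\operatorname{dist}(e_i,I_i(c))\,dc.$$
*The number $\rho_i^t\ge0$ does not depend on producer $i$'s bid, and a truthful bid gives $\ell_i^t=0$.*

*(c) For every $c>0$, $\sum_i v_i\le cQ_t+\int_c^\infty q_t$.*

*(d) If $q_t(\hat p)=D(\hat p)$, then $e_i=\hat s_i(\hat p)$ and $v_i\ge\hat pe_i$.*

*Proof.* (a) The first claims follow from $q_t\le D$. The function $\hat s-q_t$ is nondecreasing, negative below $c_t$ and nonnegative above it. If $c<c'<c_t$, then $q_t(c)\ge q_t(c')>\hat s(c')$. Letting $c'\uparrow c_t$ gives $q_t(c)\ge Q_t$. Also $\hat s_{-i}(c)\le Q_t-e_i$, which gives (6). The proof of (7) is symmetric.

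(b) For all reals $e,s,r$, the quantity $\min\{e,r\}-(e-s)_+$ equals $\min\{s,r\}$ minus the distance from $e$ to the interval with endpoints $s$ and $r$. Integrate this identity and use (1). For a truthful bid, (6) and (7) give $e_i\in I_i(c)$ for all $c$.

(c) For $z<c_t$, we have $\sum_i\min\{e_i,r_i(z)\}=Q_t\le q_t(z)$. For $z>c_t$, (7) gives
$$\sum_i r_i(z)\le\sum_i\big(e_i-(Q_t-q_t(z))\big)_+\le q_t(z)\le Q_t.$$
Therefore $\sum_i v_i\le\int_0^\infty\min\{Q_t,q_t\}\le cQ_t+\int_c^\infty q_t$.

(d) By (a), $Q_t=\hat s(\hat p)$. Since $e_i\le\hat s_i(\hat p)$ for every $i$, equality holds for every $i$. For $c<\hat p$ we have $r_i(c)\ge r_i(\hat p)=e_i$, so $v_i\ge\hat pe_i$. ∎

**Lemma A.2 (rents).** *Take an admissible process, a profile $C$ and a producer $i$. Let $\bar e(z)=\mathbb E\sum_t w_te_i^t$ when $C_i(e)$ is replaced by $C_i(e)+ze$, for $z\ge0$. Then $\bar e$ is nonincreasing, and*
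$$U_i(C)\ge\int_0^\infty\bar e,\qquad \sum_jU_j(C)\le\mathbb E\sum_t w_t\Big[R(Q_t)-\sum_jC_j(e_j^t)\Big].$$

*Proof.* Let $U(z)$ be the utility of producer $i$ at shift $z$. By (IC), $U(z)\ge U(z')+(z'-z)\bar e(z')$ for all $z,z'$. Exchanging $z$ and $z'$ shows that $\bar e$ is nonincreasing. Summing over fine partitions of $[0,z]$ and using $U(z)\ge0$ gives the first bound. The second is (NS). ∎

**Lemma A.3 (one active producer).** *Suppose an admissible process meets a target and has efficiency $\alpha$. Let $G_c(z)=\max_{0\le d\le z}[R(d)-cd]$. Then $\beta<1$ on $J=(P(\bar x),a)$. Moreover, there is a Borel function $z$ on $J$, with $0\le z\le D$, such that for every $c\in J$,*
$$\int_c^a[\beta D+(1-\beta)z]\le(1-\beta(c))\,G_c(z(c)),\tag{8}$$
$$\alpha S(c)\le\beta(c)S(c)+(1-\beta(c))\,[u(z(c))-cz(c)].\tag{9}$$

*Proof.* Relabel so that $x_1=\bar x$. Let $F_c(z)=\max_{0\le d\le z}[u(d)-cd]$. Both $F_c$ and $G_c$ are continuous, concave, nondecreasing, and constant beyond $D(c)$.

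Give producer 1 the cost $ce+\eta e^2$, with $c\in J$, and give every other producer the cost $e/\eta+e^2$. Let $\bar e_\eta(c)\in[0,\bar x]$ be the discounted expected output of producer 1. It is nonincreasing in $c$. By Helly's selection theorem, $\bar e_\eta\to\bar e$ pointwise along some sequence $\eta\downarrow0$.

Fix $c\in J$, so that $D(c)<\bar x$. For small $\eta$, the competitive price $p_\eta$ lies in $[c,c+2\eta\bar x]$ and only producer 1 is active. Also $\tau(p_\eta)=\tau(c)$, because $\tau$ is constant immediately to the right of each point. Thus
$$\bar e_\eta(c)=\beta(c)D(p_\eta)+(1-\beta(c))z_\eta,$$
where $z_\eta$ is the mean output of producer 1 over the periods before $\tau(c)$, weighted by $w_t$. We set $z_\eta=0$ if there are no such periods.

Since $P$ is nonincreasing, $R$ and $u$ are subadditive. So the other producers add at most $S(1/\eta)$ to the profit or the welfare of any period, and $S(1/\eta)\to0$. Lemma A.2, (IR) and Jensen's inequality give
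$$\int_c^a\bar e_\eta\le\beta(c)(p_\eta-c)D(p_\eta)+(1-\beta(c))G_c(z_\eta)+S(1/\eta).$$
Similarly, $S(c)-\eta\bar x^2\le W^*\le S(c)$ gives
$$\alpha\,(S(c)-\eta\bar x^2)\le\beta(c)S(c)+(1-\beta(c))F_c(z_\eta)+S(1/\eta).$$

Let $\eta\to0$ and apply Fatou's lemma. If $\beta(c)=1$, the first inequality gives $\int_c^a\bar e=0$. This is impossible, because then $\bar e=D>0$ just to the right of $c$. Hence $\beta(c)<1$, and $z_\eta$ converges to the value of $(\bar e-\beta D)/(1-\beta)$ at $c$. The function $z=\min\{D,(\bar e-\beta D)/(1-\beta)\}$ satisfies (8) and (9). ∎

## Appendix B: Proofs of Lemma V.1 and Theorems V.1–V.6

**Proof of Lemma V.1.** Let $c^\circ=\inf\{c>0:\hat s(c)\ge m(c)\}$. Then $0<c^\circ\le\hat p$. Applying (6) and (7) to the curve $m$ gives
$$m(c^\circ+)\le\hat s(c^\circ)\le m(c^\circ-).$$
By continuity of $R$, both one-sided limits belong to the interval $M(c^\circ)$. So $\hat s(c^\circ)$ maximizes $R(d)-c^\circ d$, which is concave on $[0,D(c^\circ)]$.

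By Lemma A.1(a), every $Q_t$ lies between this maximizer and $q_t(c^\circ)$. Hence
$$R(Q_t)-c^\circ Q_t\ge R(q_t(c^\circ))-c^\circ q_t(c^\circ).$$
Lemma A.1(c) at $c=c^\circ$ now gives $Z_t\ge\sigma_t(c^\circ)$. ∎

**Proof of Theorem V.1.** Let $n=\tau(\hat p)$. The equation for $\lambda_i$ reads
$$\lambda_i\sum_{t<n}w_t\Pi_t=\sum_{t<n}w_t[v_i^t-\hat C_i(e_i^t)]+\sum_{t\ge n}w_t[v_i^t-\hat pe_i^t].\tag{10}$$
Each $\Pi_t$ is nonnegative, because $\sum_j\hat C_j(e_j^t)\le c_tQ_t\le R(Q_t)$. The right side of (10) is nonnegative by Lemma A.1(b) and (d).

For $t\ge n$ we have $R(Q_t)=\hat pQ_t$. So the right sides of (10), summed over $i$, equal $\sum_{t<n}w_t\Pi_t-\sum_t w_tZ_t$. By solvency this is at most $\sum_{t<n}w_t\Pi_t$. Thus (10) has a solution with $\lambda_i\ge0$ and $\sum_i\lambda_i\le1$, where we take $\lambda_i=0$ if $\sum_{t<n}w_t\Pi_t=0$. Part 2 follows from (2).

By Lemma A.1(b), the utility of producer $i$ is $\sum_t w_t(\rho_i^t-\ell_i^t)$. This proves part 1. It also shows that in any Bayes–Nash equilibrium, almost surely, $\ell_i^t=0$ for all $i$ and $t$. In other words, $e_i^t$ lies between $s_i(c)$ and $r_i^t(c)$ for almost every $c$.

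Fix such a realization and a period $t\ge\tau(p^*)$. Then $q_t(p^*)=Q^*>0$.

Suppose $Q_t<Q^*$. By (7), $c_t\ge p^*$. By (6), $r_i^t(c)>e_i^t$ for $c<p^*$. So $s_i(c)\le e_i^t$ for almost all such $c$, and continuity gives $e_i^*\le e_i^t$ for all $i$. This is a contradiction.

Hence $Q_t\ge Q^*$, and $q_t(c)<Q_t$ for all $c>p^*$. By (6), $c_t\le p^*$. By (7), $r_i^t(c)<e_i^t$ whenever $c>p^*$ and $e_i^t>0$. So $e_i^t\le s_i(c)$ for almost all $c>p^*$, which gives $e_i^t\le e_i^*$. Therefore $e^t=e^*$.

It remains to show that $\hat p=p^*$. We have $\hat s(p^*)\ge\hat s(c_t)=Q^*$. If $Q^*=X$, this is an equality. Otherwise $p^*>P(X)$, so $q_t(c)=D(c)>Q^*$ just below $p^*$. Then (7) forces $c_t=p^*$, and equality holds again. Thus $\hat s(p^*)=D(p^*)$ and $\hat p=p^*$. By (2), $y_i^t=p^*e_i^*$. ∎

**Proof of Theorem V.2.** *Part 1.* Let $c_0=P(X)$, and let $q$ satisfy (4). For $c\in(c_0,a)$, put $q_t(c)=D(c)$ if $c<\bar p_t$ and $q_t(c)=q(c)$ otherwise. Put $q_t=0$ on $[a,\infty)$ and $q_t=q_t(c_0+)$ on $(0,c_0]$. This is a schedule, and it fits the target.

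Fix $c\in(c_0,a)$. Inequality (4) says exactly that $\sum_t w_t\sigma_t(c)\ge0$. The numbers $\sigma_t(c)$ are all equal for $t<\tau(c)$, and they are nonpositive for $t\ge\tau(c)$. So every partial sum is nonnegative.

For $c\le c_0$ we have $\sigma_t(c)=\sigma_t(c_0+)$, and for $c\ge a$ we have $\sigma_t(c)=0$. Lemma V.1 now gives solvency.

*Part 2.* Take $z$ from Lemma A.3. It need not be monotone, so we replace it by a running infimum. Let $d(c)=\min\{z(c),m(c)\}$, so that $G_c(z(c))=R(d(c))-cd(c)\ge0$. Define
$$q(c)=\inf_{P(\bar x)<c'\le c}d(c'),\qquad V(c)=\int_c^a[\beta D+(1-\beta)q].$$
Then $q$ is nonincreasing and $q\le z\le D$.

Let $c'\le c$ and $d'=d(c')$. The integrand of $V$ is at least $q(c)$ on $[c',c]$, and $\beta(c')\ge\beta(c)$. Together with (8) at $c'$, this gives
$$\begin{aligned}V(c)+(c-c')q(c)\le V(c')&\le(1-\beta(c))[R(d')-c'd']\\&\le(1-\beta(c))[R(d')-cd']+(c-c')d'.\end{aligned}$$
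Choose a sequence of points $c'$ along which $d'\to q(c)$. In the limit we obtain (4).

*Part 3.* Sufficiency follows from part 1 and Theorem V.1. For necessity, take capacity vectors with $\bar x\uparrow X$. Part 2 gives nonincreasing solutions of (4), bounded by $D$, on intervals that exhaust $(P(X),a)$. By Helly's theorem a subsequence converges pointwise. By dominated convergence its limit satisfies (4). ∎

**Proof of Theorem V.3.** The envelope theorem gives $R(m(c))-cm(c)=\int_c^am$. Take $q=m/2$. Then
$$\phi(c):=R(q(c))-cq(c)-\int_c^aq=R\big(m(c)/2\big)-\tfrac12R(m(c)).$$
This is positive on $(0,a)$ because $P$ is strictly decreasing. It is nonincreasing because $R$ is concave and $m$ is nonincreasing. Put
$$\bar p_t=\sup\{c\in(0,a):\phi(c)\ge2u(X)\delta^t\},$$
with $\sup\emptyset=0$. Then $\tau$ is finite on $(0,a)$, and $2u(X)\beta(c)\le\phi(c)$.

For $c>P(X)$ we have $R(q(c))-cq(c)\le S(c)\le u(X)$. So the left side of (4) is at most $\beta(c)u(X)+\int_c^aq$. The right side is at least $R(q(c))-cq(c)-\beta(c)u(X)$. Hence (4) holds. ∎

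**Proof of Theorem V.4.** Let $h(\kappa)=g(\kappa)+\kappa$. The functions $f$ and $h$ are concave on $[0,1]$, and $f$ increases from $0$ to $1$. Direct computation gives, for $\kappa\in[0,1]$,
$$u(\kappa D(c))-c\kappa D(c)=f(\kappa)S(c),\qquad R(\kappa D(c))-c\kappa D(c)=h(\kappa)S(c).\tag{11}$$

*Sufficiency.* For the stated schedule, $\sigma_t(c)=g(\kappa)S(c)$ when $t<T$, and $\sigma_t(c)=-S(c)$ afterwards. By (5) and Lemma V.1 the schedule is solvent.

Under truthful bidding and for $t<T$, we have $Q_t=\kappa D(c_t)$. Let $\psi=\sum_i\max_e[c_te-C_i(e)]\ge0$. The welfare in period $t$ is $f(\kappa)S(c_t)+\psi$, while $W^*\le S(c_t)+\psi$. So each early period yields at least $f(\kappa)W^*$, and each later period yields $W^*$.

*Necessity.* Take $z$ from Lemma A.3, and regard $\kappa=z/D$ as a function of $\xi=S(c)$. Let $\tilde h(\kappa)=\max_{\kappa'\le\kappa}h(\kappa')$, which is concave. Since $d\xi=-D(c)\,dc$, inequalities (8) and (9) become
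$$V(\xi):=\int_0^\xi[\beta+(1-\beta)\kappa]\le(1-\beta)\,\tilde h(\kappa(\xi))\,\xi,\qquad \alpha\le\beta+(1-\beta)f(\kappa(\xi))$$
for all small $\xi>0$.

Fix a small $\xi_1$. Average over $[\xi_1\exp(-n),\xi_1]$ with the probability measure $d\xi/(n\xi)$, and let $\kappa_n$ be the average of $\kappa$. Since $0\le V(\xi)/\xi\le1$, integration by parts shows that the average of $V(\xi)/\xi$ is at least $\beta+(1-\beta)\kappa_n-1/n$. Jensen's inequality gives
$$\beta+(1-\beta)\kappa_n-1/n\le(1-\beta)\tilde h(\kappa_n),\qquad \alpha\le\beta+(1-\beta)f(\kappa_n).$$
Let $\kappa$ be a limit point of $\kappa_n$. Then $(1-\beta)(\tilde h(\kappa)-\kappa)\ge\beta>0$.

The maximum of $h$ is attained at $\kappa_m=(1+\theta)^{-1/\theta}$, and it equals $\kappa_m$. Hence $\kappa<\kappa_m$. So $\tilde h(\kappa)=h(\kappa)$, and (5) holds.

*The constants.* The maximum of $g$ is $(1+\theta)^{-1-2/\theta}$, attained at $\kappa=(1+\theta)^{-2/\theta}$. This completes part 1.

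For $\theta=1$ we have $g=\kappa-2\kappa^2$ and $f=(g+3\kappa)/2$. The largest $\kappa$ allowed by (5) is $\big(1+\sqrt{1-8\beta/(1-\beta)}\big)/4$. Substituting it gives part 2.

In part 3, $P(d)=a-Bd+o(d)$ with $B>0$. So the second identity in (11) holds with $\theta=1$, up to an error $o(S(c))$ as $c\uparrow a$, uniformly in $\kappa$. Repeat the averaging of (8), letting $\xi_1\to0$ as $n\to\infty$. This gives $\beta\le(1-\beta)/8$. ∎

**Proof of Theorem V.5.** Write $\beta=\delta^T$.

*Part 1.* Fix $p$ and a vector $e$ attaining $\Lambda(p)$, and let $Q=D(p)$. For small $\eta>0$, choose costs such that
$$C_j'(0)\ge p,\qquad s_j(p+\eta)\ge e_j-\eta,\qquad s_j(\bar p)\le e_j\qquad\text{for all }j.$$
If $e_j>0$, take a smooth increasing marginal cost with values $p$, $p+\eta$ and $\bar p$ at $0$, $e_j-\eta$ and $e_j$. If $e_j=0$, take $C_j'(0)=\bar p$. Put $p_\eta=\max\{p+\eta,P(Q-N\eta)\}$, which tends to $p$.

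Now raise the marginal cost of producer $i$ by $z\in[0,\bar p-p_\eta)$. At the price $p_\eta+z$, total supply is at least $Q-N\eta\ge D(p_\eta+z)$. So the competitive price is at most $p_\eta+z<\bar p$. The others then supply at most $Q-e_i$, so the competitive output of producer $i$ is at least $e_i+D(p_\eta+z)-Q$. By Lemma A.2,
$$U_i(C)\ge\beta\int_{p_\eta}^{\bar p}(e_i+D(c)-Q)_+\,dc.$$

At $C$ itself, all marginal costs are at least $p$, and $p\le p^*\le p_\eta$. The second bound of Lemma A.2 and the markup condition give
$$\sum_iU_i(C)\le(1-\beta)\pi_\mu(p)+(p_\eta-p)X.$$
Letting $\eta\to0$ gives $\beta\Lambda(p)\le(1-\beta)\pi_\mu(p)$. Take the supremum over $p$.

*Part 2.* Here $m=(R')^{-1}$ on $(0,a)$, so $k$ is continuous and strictly decreasing on $(0,\bar p]$. Its inverse is continuous, monotone and bounded, hence uniformly continuous. Therefore $\omega\to0$ and $\varepsilon\to0$.

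On $(0,\bar p)$ take $q_t=k$ for $t<T$ and $q_t=D$ for $t\ge T$. On $[\bar p,\infty)$ take $q_t=0$. This schedule fits the target, and $c_t\le\min\{\hat p,\bar p\}$. There are three cases.

- If $c_t=\bar p$, then $v_i^t=c_te_i^t$, so $Z_t\ge0$.
- If $t<T$ and $c_t<\bar p$, then $Q_t=k(c_t)$. By (7), $r_i^t\le e_i^t$ beyond $c_t$, and $r_i^t=0$ beyond $c_t+\omega$. Hence $Z_t\ge\pi_\mu(c_t)-\omega X\ge(1-\varepsilon)\pi_\mu(c_t)$.
- If $t\ge T$ and $c_t<\bar p$, then $c_t=\hat p$, and (7) gives $Z_t\ge-\Lambda(\hat p)$.

A deficit can occur only in the third case. Every early period then falls under the second case and has $Z_t\ge(1-\varepsilon)\pi_\mu(\hat p)$. So the schedule is solvent when $(1-\beta)(1-\varepsilon)\ge\beta K$, which is the stated condition.

For truthful bids with $p^*<\bar p$ and $t<T$, we have $Q_t=k(c_t)\ge D(p^*+\mu)$. This is the markup condition.

*Part 3.* Let $P(d)=(a-Bd)_+$ and $Q_0=D(\bar p)$. Then $\pi_\infty(p)=BD(p)^2/4$. The integral in $\Lambda(p)$ is at most $Be_i^2/2$, with equality when $D(p)\ge Q_0+\bar x$.

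Scaling a dispatch down to total $Q_0$ preserves its Herfindahl index, so $K\le2H$. For small $\bar x$, a dispatch attaining $H$ can be increased to total $Q_0+\bar x<\min\{X,\bar d\}$. This gives $K\ge2HQ_0^2/(Q_0+\bar x)^2$. ∎

**Proof of Theorem V.6.** *Part 1.* Fix producer $i$ and drop its index, except on $s_i$ and $x_i$. We first show that for any bids,
$$L^t\le\rho^t+x_i\sqrt{2B\ell^t}.\tag{12}$$
Let $p=P(Q_t)\ge c_t$. By (7), $q_t\le D$ and the Lipschitz condition,
$$r^t(c)\le\big(e^t-(c-p)/B\big)_+\qquad\text{for }c>p.$$
Since $r^t-s_i$ is nonincreasing, the set of $c>p$ with $r^t(c)>s_i(c)$ is an interval starting at $p$, possibly empty. Let $\Delta$ be its length. Then
$$L^t-\rho^t\le\int_p^\infty r^t-\int_p^\infty\min\{s_i,r^t\}\le x_i\Delta.$$
On that interval $s_i(c)<r^t(c)\le e^t-(c-p)/B$. So $\ell^t\ge\Delta^2/(2B)$, and (12) follows.

Now let the others always bid truthfully. Then $\rho^t$ does not depend on what producer $i$ does, and $\rho^t=\rho^T$ for $t\ge T$. By (3), a producer who leaves just before period $n$ obtains
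$$\sum_{t<n}w_t(\rho^t-\ell^t)+A^n.\tag{13}$$
For $n>T$, let $\ell=\min_{T\le t<n}\ell^t$. The arithmetic–geometric mean inequality gives $x_i\sqrt{2B\ell}\le(\delta^{T-n}-1)\ell+b^n$. Together with (12), this yields
$$A^n\le\delta^n\rho^T+(\delta^T-\delta^n)\ell\le\sum_{t\ge n}w_t\rho^t+\sum_{t<n}w_t\ell^t.$$
So (13) is at most $\sum_t w_t\rho^t$. The same bound holds for $n\le T$, where $A^n=0$.

A producer who never leaves obtains $\sum_t w_t(\rho^t-\ell^t)$, because $A^n\le\delta^nax_i\to0$. Truthful bidding attains $\sum_t w_t\rho^t$, so it is optimal.

Under truthful bidding, the reserve after $n$ periods has normalized present value
$$\sum_{t<n}w_tZ_t-\sum_iA_i^n.$$
If $p^*\ge\bar p$, then $v_i^t\le\bar pe_i^t\le P(Q_t)e_i^t$ for $t\ge T$. All advances vanish, and solvency applies directly. It also applies directly when $n\le T$.

If $p^*<\bar p$, Lemma A.1(d) gives $e^t=e^*$ and $L_i^t=L_i^T\ge0$ for $t\ge T$. For $n>T$,
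$$\sum_iA_i^n\le\delta^n\sum_iL_i^T=-\sum_{t\ge n}w_tZ_t.$$
So the reserve is at least $\sum_t w_tZ_t\ge0$. Finally, for $t>T$, rule (3) gives
$$y_i^t-p^*e_i^*=\frac{\min\{L_i^T,b_i^t\}-\delta\min\{L_i^T,b_i^{t+1}\}}{1-\delta}\in\Big[0,\frac{b_i^t}{1-\delta}\Big].$$

*Part 2.* Choose $c_1\in(P(X),\bar p)$, so that $0<D(c_1)<X$. Choose the other producers' costs so that $0<D(c_1)-s_{-1}(c_1)<x_1$. By continuity there are $\Delta,\nu>0$ such that $\bar c:=c_1+2\Delta<\bar p$ and $2\nu\le D-s_{-1}\le x_1$ on $[c_1,\bar c]$.

Give producer 1 the cost $ce+\eta e^2$, where $c\in[c_1,c_1+\Delta]$ and $2\eta x_1\le\Delta$. Then $c\le p^*\le c+2\eta x_1$. So $e_1^*\ge2\nu$, and the competitive profit of producer 1 is at most $2\eta x_1^2$.

We take $\gamma\le\nu$, so we may assume $\mathrm{err}_n\le\nu$. In each period $t\ge n$, the expected output of producer 1 is then at least $\nu$. Its expected profit is at most
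$$\zeta=2\eta x_1^2+(1+\bar c)\,\mathrm{err}_n.$$

Let $U(c)$ be its utility, and let $Y(c)=\mathbb E\sum_{t<n}w_te_1^t\in[0,x_1]$. Take $c<c'$. Type $c'$ can imitate type $c$ and leave before period $n$. Type $c$ can imitate type $c'$ forever. Therefore
$$U(c')\ge U(c)-\delta^n\zeta-(c'-c)Y(c),\qquad U(c)\ge U(c')+(c'-c)\big(Y(c')+\delta^n\nu\big).$$
Adding these gives
$$Y(c)-Y(c')\ge\delta^n\big(\nu-\zeta/(c'-c)\big).$$
Sum over a partition of $[c_1,c_1+\Delta]$ into $j$ equal parts to get $x_1\ge j\delta^n(\nu-j\zeta/\Delta)$. Take $j=\lceil2x_1/(\nu\delta^n)\rceil\le3x_1/(\nu\delta^n)$. Then
$$\zeta\ge\frac{\Delta\nu}{2j}\ge\frac{\Delta\nu^2}{6x_1}\,\delta^n.$$
Letting $\eta\to0$ proves the claim. ∎

## Appendix C: Examples

**Example C.1.** The two demand curves in [1] are $P(d)=20d^{-1/2}$ and $P(d)=(20-2d)_+$. They have $\theta=-1/2$ and $\theta=1$, and in both cases $(1+\theta)^{1+2/\theta}=8$. So in both markets, deadline $T$ can be met exactly when $\delta^T\le1/9$.

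Take the second curve, with $\delta^T=1/9$ and $\kappa=1/4$. Let four producers have $x_i=2$ and $C_i(e)=4e^2$, and let bids be binding.

From period $T$ on, each produces $5/4$ and is paid the competitive price $10$ per unit. Its Vickrey payment in those periods would be larger by $25/28$. Before $T$, each produces $1/2$ and has Vickrey payment $9/4$. Rule (2) pays it $9/4+\frac18\cdot\frac{25}{28}$ in each early period, and the second term prepays all later uplifts.

**Example C.2.** Let $P(d)=(100-d)_+$, with 400 producers of capacity $1/4$ each. Let periods be days and the annual interest rate be 8%. By Theorem V.4, a deadline that covers all cost profiles requires about 28.5 years.

Now ask only for the profiles with $p^*<20$, and take $\mu=\infty$. Then $H=1/320$, so $K\le1/160$. Evaluating $\Lambda/\pi_\infty$ at $D(p)=80.25$ gives $K\ge2/321$. Also $\omega=1/2$ and $\varepsilon=1/32$. By Theorem V.5, no admissible process meets this target in fewer than 30 days, and the mechanism meets it in 31 days.

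## References

[1] M. Rasouli and D. Teneketzis, "Electricity pooling markets with strategic producers possessing asymmetric information I: Elastic demand," arXiv preprint, Jan. 2014.

[2] M. Rasouli and D. Teneketzis, "Electricity pooling markets with strategic producers possessing asymmetric information II: Inelastic demand," arXiv:1404.5539, 2014.

[3] L. Hurwicz, "On informationally decentralized systems," in *Decision and Organization*, North-Holland, 1972.

[4] P. J. Healy and L. Mathevet, "Designing stable mechanisms for economic environments," *Theoretical Economics*, vol. 7, 2012.

[5] S. Garjani, M. Shokri, and H. Kebriaei, "A systematic approach to mechanism design with stochastic dynamic stability," arXiv:2608.29130, 2026.

[6] W. Vickrey, "Counterspeculation, auctions, and competitive sealed tenders," *Journal of Finance*, vol. 16, 1961.

[7] T. Groves, "Incentives in teams," *Econometrica*, vol. 41, 1973.

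[8] M. Loeb and W. A. Magat, "A decentralized method for utility regulation," *Journal of Law and Economics*, vol. 22, 1979.

[9] L. M. Ausubel, "An efficient ascending-bid auction for multiple objects," *American Economic Review*, vol. 94, 2004.

[10] R. B. Myerson and M. A. Satterthwaite, "Efficient mechanisms for bilateral trading," *Journal of Economic Theory*, vol. 29, 1983.

[11] T. Le, S. Hämäläinen, and C. Barilla, "The fiscal limits of efficient trade," arXiv:2610.34460, 2026.

[12] R. P. McAfee, "A dominant strategy double auction," *Journal of Economic Theory*, vol. 56, 1992.

[13] M. Amador and K. Bagwell, "Regulating a monopolist with uncertain costs without transfers," *Theoretical Economics*, vol. 17, 2022.

[14] J. Wei and D. Zou, "Regulating a monopolist without subsidy," arXiv:2512.06525, 2025.

[15] I. Vogelsang and J. Finsinger, "A regulatory adjustment process for optimal pricing by multiproduct monopoly firms," *Bell Journal of Economics*, vol. 10, 1979.

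[16] D. Sappington, "Strategic firm behavior under a dynamic regulatory adjustment process," *Bell Journal of Economics*, vol. 11, 1980.

[17] D. Sappington and D. Sibley, "Regulating without cost information: The incremental surplus subsidy scheme," *International Economic Review*, vol. 29, 1988.

[18] E. Kalai and J. O. Ledyard, "Repeated implementation," *Journal of Economic Theory*, vol. 83, 1998.

[19] D. P. Baron and R. B. Myerson, "Regulating a monopolist with unknown costs," *Econometrica*, vol. 50, 1982.

[20] D. Bergemann, T. Heumann, and S. Morris, "Procurement without priors: A simple mechanism and its notable performance," arXiv:2512.09129, 2025.
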